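\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Hs}{\overline{H}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Lossless Sequential Massive Random Access\\ by Repeated Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Sequential Massive Random Access (SMRA), a server keeps one compressed description of each source and answers a request by forwarding part of it. Dupraz, Maugey, Roumy, and Kieffer determined the optimal lossless transmission and storage rates for discrete sources with known statistics and finitely many possible previous requests. This paper gives a short deterministic proof of their theorem, which treats i.i.d.\ and general sources together. Each stored bit is chosen greedily, so as to halve the total weight of the pairs of source blocks that are not yet distinguished. With suitable weights, one line turns this into a bound on the decoding error. The proof needs no random code, no typical set, and no union bound over competing blocks. The same construction covers clients that remember all their past requests and, on a finite alphabet, i.i.d.\ sources with unknown statistics.
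\end{abstract}

\begin{IEEEkeywords}
Massive Random Access, Lossless Source Coding, Side Information, Incremental Coding, Greedy Cut.
\end{IEEEkeywords}

\section{Introduction}

A client who browses a collection of correlated sources, such as the views of a video, already holds information about the next source that it asks for. Which information it holds depends on its path through the collection. A server with many clients cannot afford to compress each source again for each path. Can a description prepared in advance serve every client as economically as one made to order?

Dupraz, Maugey, Roumy, and Kieffer~\cite{DMRK}, building on~\cite{RM}, formalized this question as \emph{Sequential Massive Random Access} (SMRA) and answered it positively. Their main theorem concerns discrete i.i.d.\ sources with known statistics. It says that each client can be served at the conditional entropy of the requested source given its previous request, while the server stores only the largest of these conditional entropies. The purpose of the present paper is to prove this more simply.

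\subsection{Overview of the main contributions}

\begin{enumerate}
\item \emph{A simpler proof of the rate region:} Section~\ref{sec:main} proves the main theorem \cite[Th.~5]{DMRK} and its version for general sources \cite[Th.~6]{DMRK} by one argument, for finite or countable alphabets, known statistics, and finitely many possible previous requests. Imagine that each client guesses the source block before receiving anything. We choose the stored bits one after another, each exposing at least half of the remaining probability of wrong guesses. A decoding error is then charged to the event that the guess was the decoder's own wrong answer. The only outside result used is the law of large numbers.

\item \emph{Two extensions with the same code:} Section~\ref{sec:universal} recovers the rates of \cite[Th.~10]{DMRK} for i.i.d.\ sources with unknown statistics on a finite alphabet, with a variable-length code that never errs. Section~\ref{sec:memory} recovers the region of \cite[Th.~20]{DMRK} for clients with unbounded memory.
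\end{enumerate}

None of these rate regions is new. The results of~\cite{DMRK} on parametric non-i.i.d.\ sources with unknown parameters and on lossy Gaussian coding are not treated here.

\subsection{Related problems}

SMRA belongs to the family of side-information problems that began with Slepian and Wolf~\cite{SW}. Its storage rate is the rate found by Sgarro~\cite{Sgarro} for one message read by several decoders. Sending a longer or shorter prefix of one bitstream, according to the side information, is the incremental coding of Feder and Shulman~\cite{FS} and Draper~\cite{Draper}. We keep this format, as does~\cite{DMRK}, and change how the bitstream is built and analyzed. Section~\ref{sec:soa} compares the proofs.

\subsection{Notations}

The alphabet $\Xc$ is finite or countable. Random variables are in uppercase and their values in lowercase. Boldface denotes a block of $n$ symbols, and a subscript in parentheses identifies a source. Logarithms are in base $2$. The indicator of an event $E$ is $1_E$.

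\section{Sequential Massive Random Access problem}\label{sec:problem}

This section recalls the model of~\cite{DMRK}.

\subsection{Sources and requests}

\begin{definition}[General and i.i.d.\ sources]
Discrete \emph{general} sources $X_{(1)},\dots,X_{(L)}$ are specified by an arbitrary joint law, for each $n$, of blocks $\Xv^n_{(1)},\dots,\Xv^n_{(L)}\in\Xc^n$. The sources are \emph{i.i.d.} when these laws are the $n$-fold products of one law on $\Xc^L$.
\end{definition}

A client who asks for $X_{(k)}$ holds one previous source $X_{(j)}$. The index $j$ lies in a known, finite, nonempty set $\Jc_{(k)}$ of size $M_{(k)}$. A constant source $X_{(0)}$ stands for an empty memory.

The \emph{spectral conditional entropy} \cite[Ch.~7]{Han} is
\begin{equation}\label{eq:Hs}
\Hs(X_{(k)}|X_{(j)})=\inf\Big\{\alpha:\ \lim_{n\to\infty}\Prob\big(P(\Xv^n_{(k)}|\Xv^n_{(j)})<2^{-n\alpha}\big)=0\Big\}\in[0,\infty].
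\end{equation}
For i.i.d.\ sources, $-\log P(\Xv^n_{(k)}|\Xv^n_{(j)})$ is a sum of $n$ nonnegative i.i.d.\ variables of mean $H(X_{(k)}|X_{(j)})$. Whether this mean is finite or not, the law of large numbers gives
\begin{equation}\label{eq:lln}
\Hs(X_{(k)}|X_{(j)})=H(X_{(k)}|X_{(j)}).
\end{equation}

\subsection{Coding scheme definition}

\begin{definition}[SMRA code]\label{def:code}
An SMRA code of length $n$ has the following parts for each $k$.
\begin{itemize}
\item An \emph{offline encoder} sees $\xv^n_{(k)}$ and $(\xv^n_{(j)})_{j\in\Jc_{(k)}}$. It stores $M_{(k)}$ indices, the $m$th of which lies in a set of size $2^{nr_{k,m}}$. The \emph{storage rate} is $\sum_m r_{k,m}$.
\item For each $j\in\Jc_{(k)}$, an \emph{online extractor} forwards the indices whose positions lie in a fixed set $\mathcal{I}_{(k)|(j)}$. The \emph{transmission rate} is $\sum_{m\in\mathcal{I}_{(k)|(j)}}r_{k,m}$.
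\item For each $j\in\Jc_{(k)}$, a \emph{decoder} estimates $\xv^n_{(k)}$ from the forwarded indices and $\xv^n_{(j)}$.
\end{itemize}
We write $P^n_{\mathrm{error}}$ for the probability that at least one decoder, over all $k$ and $j$, is wrong.
\end{definition}

\begin{definition}[Achievable rates]\label{def:ach}
A tuple of finite rates $(S_{(k)},(R_{(k)|(j)})_{j\in\Jc_{(k)}})_{1\le k\le L}$ is \emph{achievable} if, for every $\eps>0$, there are SMRA codes with $P^n_{\mathrm{error}}\to0$ whose storage and transmission rates are at most $S_{(k)}+\eps$ and $R_{(k)|(j)}+\eps$ for all large $n$.
\end{definition}

\textit{Remark:} The slack $\eps$ is the usual convention. It is left implicit in the definition of~\cite{DMRK} and is used in the proof there. Some slack is necessary on the boundary of the region: by the central limit theorem, $2^{nH(X)}$ messages do not describe a biased binary i.i.d.\ source with vanishing error.

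\section{Revisiting the known proofs}\label{sec:soa}

\subsection{Proofs by random binning}

The proof in~\cite{DMRK} sorts the previous requests by conditional entropy, nests one random binning in the style of Cover~\cite{Cover} for each of them, and decodes by typicality. General sources receive a second proof with a different decoder.

The shortest earlier route that we know gives every block a random bit string and applies a one-shot bound to its prefixes. It has three steps:
\begin{enumerate}
\item[(i)] introduce an ensemble of codes;
\item[(ii)] control all the competitors of the true block, on average over the ensemble;
\item[(iii)] select one member of the ensemble that suits all the decoders.
\end{enumerate}
Step (ii) can be done by a union bound and a count of the plausible competitors \cite[Ch.~7]{Han},~\cite{CEK}, by a stochastic decoder and a convexity inequality~\cite{YAG,BG,Cheng}, or by the Poisson matching lemma~\cite{LA}. These arguments are already short, and we claim no improvement on their finite-length bounds. The gain below is in what the proof requires. A greedy choice between two bit values replaces (i) and (iii). Step (ii) is not needed, since the error analysis looks only at the one block that the decoder outputs.

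\subsection{Proofs by graph partition}

The closest earlier method is that of Csisz\'ar and K\"orner~\cite{CK}, who obtain codes with side information by partitioning a weighted graph on the source blocks. They use joint types and a decomposition theorem of Lov\'asz, and derive error exponents at a given rate for memoryless sources on finite alphabets. The idea of replacing random binning by a graph partition should be credited to them. We need only the classical greedy cut~\cite{SG}, which is the derandomized form of labeling vertices by coin flips.

Sampling from a posterior law is familiar from stochastic decoding~\cite{YAG}. Here the sample is drawn before any message is received, and serves to define the weights of the graph. What we have not found in earlier work is the repeated halving of these weights, together with the error bound~\eqref{eq:key} that it yields. The converse is the standard counting argument \cite[Ch.~7]{Han}, written out for completeness.

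\section{Optimal transmission and storage rates for SMRA}\label{sec:main}

\begin{theorem}[Theorems 5 and 6 of Dupraz, Maugey, Roumy, and Kieffer]\label{th:main}
Consider $L$ discrete general sources with known statistics and finite sets $\Jc_{(k)}$. A tuple of rates is achievable if and only if, for all $k$ and all $j\in\Jc_{(k)}$,
\begin{subequations}\label{eq:region}
\begin{align}
R_{(k)|(j)}&\ge \Hs(X_{(k)}|X_{(j)}),\\
S_{(k)}&\ge \max_{j'\in\Jc_{(k)}}\Hs(X_{(k)}|X_{(j')}).
\end{align}
\end{subequations}
For i.i.d.\ sources, the same holds with $H$ in place of $\Hs$.
\end{theorem}

\begin{IEEEproof}
The last assertion follows from the first by~\eqref{eq:lln}. As there are finitely many pairs $(k,j)$, we have $P^n_{\mathrm{error}}\to0$ exactly when the error probability of each decoder tends to $0$. We therefore fix $k$, drop it from the notation, and put
\[
\Xv=\Xv^n_{(k)},\qquad \Yv_j=\Xv^n_{(j)},\qquad p_j=P_j(\Xv|\Yv_j),\qquad \Hs_j=\Hs(X_{(k)}|X_{(j)}),
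\]
where $P_j$ is the conditional law of $\Xv$ given $\Yv_j$.

\medskip
\textbf{Achievability.} We start with the greedy cut.

\begin{lemma}\label{lem:cut}
Let the two-element subsets of a countable set carry nonnegative weights with finite sum. Then one can give a bit to every element so that the pairs with equal bits carry at most half of the total weight.
\end{lemma}

\begin{IEEEproof}
Treat the elements one at a time. Give the current element the bit that minimizes the weight joining it to earlier elements with the same bit. This is at most half of the weight joining it to all earlier elements. Now sum over the elements; each pair is counted once, at its later element.
\end{IEEEproof}

\emph{Code construction.} Let the \emph{guess} $\Gv_j$ be drawn from $P_j(\cdot|\Yv_j)$, independently of $\Xv$ given $\Yv_j$. Give each pair of distinct blocks $\xv,\xv'\in\Xc^n$ the weight
\[
\sum_{j\in\Jc}\Prob\big(\{\Xv,\Gv_j\}=\{\xv,\xv'\}\big).
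\]
The total weight is at most $M=|\Jc|$. Lemma~\ref{lem:cut} gives every block a first bit. Set to zero the weights of the pairs that this bit separates, apply the lemma again to get a second bit, and so on. Let $f_\ell(\xv)$ be the first $\ell$ bits given to $\xv$. The pairs not separated by $f_\ell$ have total weight at most $M2^{-\ell}$. Hence, for every $j$ and $\ell$,
\begin{equation}\label{eq:halving}
\Prob\big(\Gv_j\ne\Xv,\ f_\ell(\Gv_j)=f_\ell(\Xv)\big)\le M2^{-\ell}.
\end{equation}

\emph{Encoding.} Assume~\eqref{eq:region}, fix $\eps>0$, and let $\ell_j=\lceil n(\Hs_j+2\eps)\rceil$. The server stores $f_{\max_j\ell_j}(\Xv)$ and sends the prefix $f_{\ell_j}(\Xv)$ to client $j$. Cutting the stored string at the $M$ positions $\ell_j$ gives $M$ pieces, some possibly empty, and each transmitted prefix consists of whole pieces. These pieces are the indices of Definition~\ref{def:code}. For large $n$, the rates are at most $S+3\eps$ and $R_j+3\eps$.

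\emph{Decoding.} Among the blocks with the received prefix, client $j$ outputs a block $\hat\Xv_j$ that maximizes $P_j(\cdot|\Yv_j)$, with ties broken by a fixed enumeration. The maximum is attained because probabilities are summable. The true block is a candidate, so $P_j(\hat\Xv_j|\Yv_j)\ge p_j$.

\emph{Probability of error.} Let $E_j=\{\hat\Xv_j\ne\Xv\}$. Given $(\Xv,\Yv_j)$, the block $\hat\Xv_j$ is fixed, and the guess equals it with probability $P_j(\hat\Xv_j|\Yv_j)\ge p_j$. Since $\hat\Xv_j$ has the same prefix as $\Xv$, \eqref{eq:halving} gives
\begin{equation}\label{eq:key}
\E\big[p_j\,1_{E_j}\big]\ \le\ \Prob\big(\Gv_j=\hat\Xv_j\ne\Xv\big)\ \le\ M2^{-\ell_j}.
\end{equation}
The part of $E_j$ on which $p_j\ge2^{-n(\Hs_j+\eps)}$ thus has probability at most $M2^{-n\eps}$. By~\eqref{eq:Hs},
\[
\Prob(E_j)\le \Prob\big(p_j<2^{-n(\Hs_j+\eps)}\big)+M2^{-n\eps}\longrightarrow0 .
\]
As $\eps$ is arbitrary, the tuple is achievable.

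\medskip
\textbf{Converse.} Take an achievable tuple, fix $j$ and $\eps>0$, and consider the codes of Definition~\ref{def:ach}. Let $\rho=\min(R_j,S)$. The transmitted indices are among the stored ones, so for large $n$ decoder $j$ has at most $2^{n(\rho+\eps)}$ possible messages. For each value of $\Yv_j$, it can therefore output at most that many blocks, whatever the encoder has seen. Summing the conditional probabilities of these blocks gives
\begin{equation}\label{eq:conv}
\Prob\big(\hat\Xv_j=\Xv,\ p_j<2^{-n(\rho+2\eps)}\big)\le 2^{n(\rho+\eps)}\,2^{-n(\rho+2\eps)}=2^{-n\eps}.
\end{equation}
Hence $\Prob(p_j<2^{-n(\rho+2\eps)})\le P^n_{\mathrm{error}}+2^{-n\eps}\to0$, and $\Hs_j\le\rho+2\eps$ by~\eqref{eq:Hs}. Letting $\eps\to0$ yields $\Hs_j\le\min(R_j,S)$ for every $j$, which is~\eqref{eq:region}.
\end{IEEEproof}

\textit{Remark:} The bits depend on the source statistics but not on the rates or on $\eps$, and \eqref{eq:key} holds at all prefix lengths simultaneously. The next section uses this. When the inequalities~\eqref{eq:region} are strict, a small $\eps$ keeps the rates below $S$ and $R_j$ for large $n$, with no slack.

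\section{Optimal transmission and storage rates for universal SMRA}\label{sec:universal}

When the statistics are unknown, \cite{DMRK} allows variable lengths. The offline encoder stores one \emph{learning string} for each $j\in\Jc_{(k)}$, and $M_{(k)}$ \emph{data strings}. We take all these strings to be binary. Client $j$ receives its own learning string and some of the data strings, which the extractor selects by looking at what is stored. The rates are the numbers of stored and transmitted bits divided by $n$, and they are now random.

\begin{theorem}\label{th:universal}
Let $\Xc$ and the sets $\Jc_{(k)}$ be finite. There is a sequence of variable-length codes that never err and whose transmission and storage rates, under every i.i.d.\ law, converge in probability to
\[
H(X_{(k)}|X_{(j)})\qquad\text{and}\qquad\max_{j\in\Jc_{(k)}}H(X_{(k)}|X_{(j)}),
\]
respectively. For any sequence of variable-length codes with vanishing error under an i.i.d.\ law, the probability that a rate lies below the corresponding value by a fixed positive amount tends to $0$.
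\end{theorem}

\begin{IEEEproof}
We keep the notation of Section~\ref{sec:main} and write $H_j=H(X_{(k)}|X_{(j)})$.

\textbf{Achievability.} \emph{Code construction.} The pairs $(\xv,\yv)\in\Xc^n\times\Xc^n$ have $N\le(n+1)^{|\Xc|^2}$ possible empirical distributions, or types. As in classical universal coding~\cite{Davisson}, let $Q$ be the law that picks a type uniformly and then a pair of that type uniformly. Build $f_\ell$ and the decoder of Section~\ref{sec:main} for the single law $Q$, so with one client. Let $\Bc_\ell$ be the set of pairs on which this decoder errs when it is given $\ell$ bits. By~\eqref{eq:key},
\begin{equation}\label{eq:Q}
\sum_{(\xv,\yv)\in\Bc_\ell}Q(\xv,\yv)\,Q(\xv|\yv)\le2^{-\ell}\qquad\text{for all }\ell.
\end{equation}
Since $Q$ is positive on a finite set, $\Bc_\ell$ is empty for large $\ell$.

\emph{Encoding and decoding.} The encoder simulates the decoders, as suggested in \cite[Sec.~VIII]{DMRK}. It finds the least $\ell_j$ with $(\Xv,\Yv_j)\notin\Bc_{\ell_j}$ and writes this number in binary as the $j$th learning string. The data strings are the pieces of $f_{\max_j\ell_j}(\Xv)$, cut as before. Client $j$ receives $\ell_j$ and $f_{\ell_j}(\Xv)$, and always decodes correctly.

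\emph{Rates.} Let $P$ be the true law of $(\Xv,\Yv_j)$ and put $q_j=Q(\Xv|\Yv_j)$. An i.i.d.\ law is constant on the pairs of a given type, so $P\le NQ$. Together with~\eqref{eq:Q}, this gives
\[
\E\big[q_j\,1_{\{(\Xv,\Yv_j)\in\Bc_\ell\}}\big]\le N2^{-\ell}
\qquad\text{and}\qquad
q_j\ge\frac{p_j}{N}\,\frac{P(\Yv_j)}{Q(\Yv_j)} .
\]
Since $\E[Q(\Yv_j)/P(\Yv_j)]\le1$, Markov's inequality shows that $q_j\ge p_j/(nN)$ except with probability at most $1/n$. For $\eps>0$ and $\ell=\lceil n(H_j+2\eps)\rceil$, it follows that
\[
\Prob(\ell_j>\ell)\le\Prob\big((\Xv,\Yv_j)\in\Bc_\ell\big)
\le\Prob\big(p_j<2^{-n(H_j+\eps)}\big)+\frac1n+nN^2\,2^{-n\eps}\longrightarrow0 .
\]
The $j$th learning string has $O(\log(\ell_j+2))$ bits. With probability tending to $1$, the rates are therefore at most $H_j+3\eps$ and $\max_jH_j+3\eps$. The converse supplies the matching lower bounds, and hence the convergence.

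\textbf{Converse.} Let $0\le\rho<H_j$, and choose $\eps>0$ with $\rho+2\eps<H_j$. A message consists of at most $M+1$ strings. The number of messages of at most $n\rho$ bits is thus at most $2^{n\rho}$ times a polynomial in $n$, and so at most $2^{n(\rho+\eps)}$ for large $n$. Applying the count in~\eqref{eq:conv} to these messages gives
\[
\Prob(\text{client $j$ receives at most $n\rho$ bits})\le P^n_{\mathrm{error}}+2^{-n\eps}+\Prob\big(p_j\ge2^{-n(\rho+2\eps)}\big).
\]
The right side tends to $0$ by the law of large numbers. The claim for storage follows, because the storage rate is at least each transmission rate.
\end{IEEEproof}

\section{Generalization to unbounded memory at the decoder}\label{sec:memory}

Suppose that a client keeps everything it has requested. When it asks for $X_{(k)}$, it holds $X_{\Ec}=(X_{(j)})_{j\in\Ec}$, where $\Ec$ belongs to a known, finite, nonempty family $\Fc_{(k)}$ of sets of indices. Definitions~\ref{def:code} and~\ref{def:ach} apply with $\Fc_{(k)}$ in place of $\Jc_{(k)}$.

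\begin{theorem}
For discrete general sources with known statistics, a tuple of rates is achievable with unbounded memory if and only if, for all $k$ and all $\Ec\in\Fc_{(k)}$,
\[
R_{(k)|\Ec}\ge\Hs(X_{(k)}|X_{\Ec}),\qquad S_{(k)}\ge\max_{\Ec'\in\Fc_{(k)}}\Hs(X_{(k)}|X_{\Ec'}).
\]
For i.i.d.\ sources, the same holds with $H$ in place of $\Hs$.
\end{theorem}

\begin{IEEEproof}
The proof of Theorem~\ref{th:main} uses only that the side informations $\Yv_j$ are finitely many discrete random variables. Apply it to $\Yv_{\Ec}=(\Xv^n_{(j)})_{j\in\Ec}$, for $\Ec\in\Fc_{(k)}$.
\end{IEEEproof}

\section{Conclusion}

With known statistics, the lossless SMRA rates follow from two observations. One stored bit can always expose half of the remaining probability of wrong guesses, and a wrong output of the decoder is at least as likely a guess as the true block. The construction produces one bit at a time, so it is incremental without further work. Like the binning that it replaces, it runs over all source blocks and is not meant as a practical code.

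\end{document}
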